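# On the existence of smooth, enveloping and asymptotically normal frontier estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martins-Filho and Yao (2007) seek a frontier estimator that is smooth, envelops the data and is asymptotically normal. We determine when one estimator, possibly randomized, can have these properties in their model for all twice continuously differentiable frontiers. We assume that the conditional distribution of efficiency has a known tail exponent $\alpha$ at one. If $\alpha=1$, as for a density with a jump at the frontier, and smoothness means that second derivatives stay below a constant, such an estimator exists if and only if there are exactly two inputs. For general $\alpha$ and $D$ inputs the condition is $\alpha+D/2=2$ or $\alpha>2$. If second derivatives need only be bounded in probability, it is $\alpha+D/2\ge2$. We also find the exact order of the curvature that an asymptotically normal envelope needs at rates slower than $n^{-2/(2\alpha+D)}$.

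*JEL classification:* C14

*Keywords:* Nonparametric frontier; Envelopment; Asymptotic normality; Lower bounds

## 1. Introduction

Following Farrell (1957), the efficiency of a production unit is measured by comparing its output with the largest output $\rho(x)$ obtainable from its inputs $x\in\mathbb R^D_+$. In a deterministic frontier model every member of a sample $\{(Y_t,X_t)\}_{t=1}^n$ satisfies $Y_t\le\rho(X_t)$. It is natural to ask three things of an estimator of $\rho$. It should envelop the data, so that no estimated efficiency exceeds one. It should be smooth if the frontier is. It should also have a normal limit, so that inference is routine.

Most available estimators belong to one of two groups. The first is built by envelopment. It includes data envelopment analysis (DEA) and the free disposal hull, whose limit distributions are in Gijbels et al. (1999), Park et al. (2000) and Kneip et al. (2008). It also includes the polynomial estimators of Hall et al. (1998), Knight (2001) and Hall and Van Keilegom (2009). These estimators converge quickly, but their limits are not normal. The second group obtains normality by averaging, and does not impose envelopment. Examples are in Girard and Jacob (2004, 2008).

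Martins-Filho and Yao (2007), henceforth MY, propose a model in which the conditional mean and variance of efficiency do not depend on inputs. They estimate the shape of the frontier by local linear regression and its location by a maximum, and they present the result as having all three properties. However, their estimator envelops the data by construction when shape and location use the same bandwidth, whereas their limit theorem requires bandwidths of different orders. We know of no result that says whether any estimator can have the three properties together.

In this paper we answer that question for twice continuously differentiable frontiers. We assume that the conditional probability of being within $s$ of full efficiency behaves like a multiple of $s^\alpha$, with $\alpha$ known. The answer depends on
$$\kappa=\alpha+D/2,\qquad r_n=n^{-1/\kappa}.$$
For $\alpha<2$, $r_n$ is the minimax rate of boundary regression (Härdle et al., 1995; Hall and Van Keilegom, 2009).

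First, an envelope that is asymptotically normal at a vanishing scale $a_n\gg r_n$ needs second derivatives of order $(a_n/r_n)^{2\kappa/D}$, and this order is attainable. For $D=\alpha=1$ and the bandwidths of MY it exceeds $n^{4/5}$. Second, an asymptotically normal envelope with bounded second derivatives exists, at any rate whatever, if and only if $\kappa=2$ or $\alpha>2$. In the leading case $\alpha=1$ it exists for two inputs, but not for one and not for three or more. Third, when $\alpha\le2$ and $\kappa\ge1$, such an envelope can instead have the symmetric limit density proportional to $\exp(-|y|^\kappa/2)$, at scale $r_n$. The critical case is the one in which this density is normal.

As in MY, all limits are for a fixed data generating process (DGP). Our lower bounds cover randomized estimators. Our constructions are randomized, and their purpose is to show that the bounds are sharp. We do not propose them for applied work.

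Several tools are borrowed. Bounding the error of an envelope by the probability of an empty region, and passing to a Poisson limit, are standard in the first group of papers above. Lemma 2 combines the usual bump perturbation with the Baire category proof of the uniform boundedness principle and a change of measure in the manner of Bahadur (1960). For the relation between rates, limit distributions and uniformity, see Brown et al. (1997) and Pfanzagl (1999). Our smoothing by paraboloids is in the spirit of Lasry and Lions (1986) and Kirchheim and Kristensen (2001).

Section 2 gives the model and definitions. Section 3 states the assumptions, lemmas and theorems. Section 4 applies them to the design used in the simulations of MY, and Section 5 concludes. The Appendix contains the proofs.

## 2. The frontier model

Let $\Theta=(0,\infty)^D$. Output is generated by
$$Y_t=\rho(X_t)R_t,\qquad R_t\in[0,1],\qquad \mathrm E(R_t|X_t)=\mu_R,\qquad V(R_t|X_t)=\sigma_R^2,\tag{1}$$
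where $X_t\in\Theta$ and the efficiency $R_t$ is unobserved. The conditional standard deviation of output is $\sigma=\sigma_R\rho$. MY estimate $\sigma^2$ by a local linear regression of squared local linear residuals, and set
$$\hat\rho_{MY}(x)=\hat\sigma(x;h_n)\max_t\frac{Y_t}{\hat\sigma(X_t;g_n)}.$$
If $g_n=h_n$, no observation lies above $\hat\rho_{MY}$. Their Theorem 2(b) assumes $nh_n^5\to0$ and $ng_n^5/\ln n\to\infty$.

We consider arbitrary estimators. Fix closed cubes $G$ and $G^+$ in $\Theta$ with $G\subset\operatorname{int}G^+$. An *estimator* $\hat\rho_n$ is a twice continuously differentiable function on $G$, computed from the sample and possibly from independent random numbers. Let
$$\mathcal E_n=\{\hat\rho_n(X_t)\ge Y_t\text{ for all }X_t\in G\},\qquad \Lambda_n=\sup_{x\in G}\|\nabla^2\hat\rho_n(x)-\nabla^2\rho(x)\|,$$
where $\|\cdot\|$ is the operator norm. We call $\hat\rho_n$ an *envelope* if $\mathrm P(\mathcal E_n)\to1$. There are three natural ways of asking that it be as smooth as the frontier. In increasing order of strength they are:

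- **(S1)** $\Lambda_n=O_p(1)$.
- **(S2)** $\mathrm P(\Lambda_n\le M)\to1$ for a constant $M$, which may depend on the DGP.
- **(S3)** $\Lambda_n=o_p(1)$.

For $q\ge1$ let $Z_q$ have density $\phi_q(y)\propto\exp(-|y|^q/2)$, so that $Z_2$ is standard normal. We study limits of the form
$$a_n^{-1}\big(\hat\rho_n(x)-\rho(x)\big)\xrightarrow{d}b+Z_q.\tag{2}$$
The nonstochastic scale $a_n>0$ and the asymptotic bias $b$ may depend on $x$ and on the DGP.

## 3. Asymptotic characterization of envelopes

### 3.1. Lower bounds

**Assumption A1.** The $(X_t,R_t)$ are iid with a joint density, and (1) holds. The density $g_X$ of $X_t$ is positive and Lipschitz on $G^+$.

**Assumption A2.** $\rho$ is twice continuously differentiable on $\Theta$ and bounded away from zero. It is bounded, as are its first and second derivatives.

**Assumption A3.** As $s\downarrow0$, $s^{-\alpha}\mathrm P(R_t>1-s|X_t=x)\to c_R(x)$ uniformly on $G^+$, where $\alpha>0$ and $c_R$ is positive and continuous.

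We write $\mathcal P_\alpha$ for the set of DGPs satisfying A1–A3. Estimators may use $\alpha$. Assumptions A1 and A2 are essentially those of MY. Assumption A3 gives $1-\max_tR_t=O_p(n^{-1/\alpha})$, which is the kind of condition imposed in their Theorem 2. A continuous density that is positive at the frontier, as assumed in the theory of DEA, has $\alpha=1$.

The first lemma says that a smooth envelope is rarely far below the frontier.

**Lemma 1.** *Let $\mathrm P\in\mathcal P_\alpha$ and $x_0\in\operatorname{int}G$. There are $c,s_0>0$ such that for every estimator, every $n$, $M>0$ and $0<s\le s_0\min(1,M)$,*
$$\mathrm P\big(\mathcal E_n,\ \Lambda_n\le M,\ \hat\rho_n(x_0)-\rho(x_0)\le-s\big)\le2^D\exp(-cns^\kappa M^{-D/2}).$$

The second goes in the opposite direction. An estimator that converges at rate $r_n$ under all DGPs must sometimes mistake a gap in the data for a depression in the frontier.

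**Lemma 2.** *Let $\alpha\le2$ and $x_0\in G$. Suppose that $\hat\rho_n(x_0)-\rho(x_0)=O_p(r_n)$ under every DGP in $\mathcal P_\alpha$. Then there are $\mathrm P\in\mathcal P_\alpha$ and $C<\infty$ such that*
$$\liminf_{n\to\infty}\mathrm P\big(\hat\rho_n(x_0)-\rho(x_0)\le-ur_n\big)\ge\exp(-Cu^\kappa)\quad\text{for all }u\ge1.$$

For a given scale $a_n$, define
$$M_n=(a_n/r_n)^{2\kappa/D}=a_n(na_n^\alpha)^{2/D}.$$

**Theorem 1.** *Suppose that under some $\mathrm P\in\mathcal P_\alpha$, $\hat\rho_n$ is an envelope and satisfies (2) at a point of $\operatorname{int}G$, with $a_n\to0$ and $\liminf a_n/r_n>0$. Then $\liminf\mathrm P(\Lambda_n>MM_n)>0$*

*(a) for some $M>0$;*

*(b) for every $M>0$, if $q<\kappa$.*

### 3.2. Attainability

Both parts of Theorem 1 are sharp. Let $w=\rho\,(g_Xc_R)^{-1/\alpha}$ and $\bar w=\sup_Gw$.

**Theorem 2.** *Let $q\ge1$. Suppose either that $a_n=\tau r_n$ with $\tau>0$ and $q\le\kappa$, or that $a_n\to0$ and $a_n/r_n\to\infty$. There are a randomized $C^\infty$ estimator $\hat\rho_n$ and a uniformly consistent estimator $\hat w$ of $w$ on $G$ such that, under every $\mathrm P\in\mathcal P_\alpha$:*

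*(a) $\mathrm P(\mathcal E_n)=1$;*

*(b) $\big(\hat\rho_n(x)-\rho(x)\big)/\big(a_n\hat w(x)\big)\xrightarrow{d}Z_q$ for every $x\in G$;*

*(c) $\Lambda_n=O_p(M_n)$. If $q\ge\kappa$, then $\mathrm P(\Lambda_n\le C\bar wM_n)\to1$, where $C$ depends only on $\alpha$, $D$ and $q$.*

The construction starts from a smooth envelope with error of order $r_n$. It lowers this envelope over regions where the data leave room, and then raises it by a constant. The tuning constants are drawn at random, from a distribution chosen so that the mixture of the resulting limits is exactly the law of $Z_q$.

Theorem 2 does not use the moment restrictions in (1). They become useful when $\alpha>2$, because they then give errors of smaller order than $r_n$. At that accuracy envelopment costs nothing.

**Lemma 3.** *Given an estimator $\tilde\rho_n$ and a positive sequence $d_n=o(r_n)$, one can compute a $C^\infty$ function $\Delta_n$ with $\sup\|\nabla^2\Delta_n\|\to0$ and the following property. Under any $\mathrm P\in\mathcal P_\alpha$ with $\mathrm P(\sup_G|\tilde\rho_n-\rho|\le d_n)\to1$, $\tilde\rho_n+\Delta_n$ is an envelope, and $\mathrm P(\Delta_n(x)=0)\to1$ for every $x\in G$.*

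### 3.3. Existence

Call an estimator a *$q$-envelope* if, under every DGP in $\mathcal P_\alpha$, it is an envelope and satisfies (2) at every $x\in\operatorname{int}G$. The smoothness conditions are likewise required under every DGP in $\mathcal P_\alpha$.

**Theorem 3.** *Let $q\ge1$. A possibly randomized $q$-envelope that satisfies*

*(a) (S1) exists if and only if $q\le\kappa$ or $\alpha>2$;*

*(b) (S2) exists if and only if $q=\kappa$ or $\alpha>2$;*

*(c) (S3) exists if and only if $\alpha>2$.*

*Whenever it exists, it can be chosen with $b=0$.*

For normal limits the conditions are as follows.

| Smoothness | General $\alpha$ | $\alpha=1$ |
|---|---|---|
| (S1) | $\alpha+D/2\ge2$ | $D\ge2$ |
| (S2) | $\alpha+D/2=2$ or $\alpha>2$ | $D=2$ |
| (S3) | $\alpha>2$ | never |

For $\alpha\le2$, part (b) reflects two different obstructions. If $\kappa>2$, the normal lower tail is too heavy for a smooth curve that must stay above the data. If $\kappa<2$, it is too light for an estimator that must follow every frontier.

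The nonexistence proofs need (2) at only one interior point. For $\alpha<2$ they remain valid when $g_X$ is known and $R_t$ is known to be independent of $X_t$ with density $\alpha(1-r)^{\alpha-1}$.

They also apply to convex technologies. Lemma 1 uses $\Lambda_n\le M$ only through the concavity of $\hat\rho_n-\rho-M|x|^2/2$, and every concave estimator has this property with $M=\sup_G\|\nabla^2\rho\|$. The proof of Lemma 2 works on any nonempty open set of frontiers. Hence, if $\alpha\le2$ and $\kappa\ne2$, no concave envelope, smooth or not, is asymptotically normal under all DGPs in $\mathcal P_\alpha$ whose frontier has a negative definite Hessian on $G$.

Two restrictions should be kept in mind. We make no nonexistence claim for classes of frontiers smoother than A2. Also, some bound on curvature is essential. Letting $a_n/r_n$ diverge slowly in Theorem 2 gives, for all $\alpha$ and $D$, asymptotically normal envelopes whose curvature diverges as slowly as desired.

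## 4. One input and a density jump

The simulations in MY have $D=1$ and $R_t=\exp(-\text{exponential variable})$, so that $\alpha=1$, $\kappa=3/2$ and $r_n=n^{-2/3}$. One of their designs has uniform efficiency, which is the distribution used in the proof of Lemma 2. By Theorem 3(a), no asymptotically normal envelope satisfies even (S1) for all frontiers in A2.

At their scale $a_n=(nh_n)^{-1/2}$, Theorems 1 and 2 show that the least curvature of an asymptotically normal envelope has order
$$M_n=(n/h_n^3)^{1/2}.$$
This exceeds $n^{4/5}$ in order when $nh_n^5\to0$. A kernel estimator is not that rough, which gives the following result.

**Corollary 1.** *Let $D=\alpha=1$ and $\mathrm P\in\mathcal P_1$. Let $\hat\rho_{MY}$ use a symmetric, compactly supported, twice continuously differentiable density as kernel, with $h_n\to0$ and $nh_n^3/\ln n\to\infty$. If $\sqrt{nh_n}\,(\hat\rho_{MY}(x_0)-\rho(x_0))$ has a nondegenerate centered normal limit at some $x_0\in\operatorname{int}G$, then $\limsup\mathrm P(\mathcal E_n)\le1/2$.*

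The other aims of MY can be met if normality is given up. Theorem 2 with $q=3/2$ and $a_n=n^{-2/3}$ gives an envelope that satisfies (S2) and has a symmetric, pivotal limit. The quantiles of this limit are explicit, since $|Z_{3/2}|^{3/2}/2$ has a gamma distribution with shape $2/3$ and unit scale.

## 5. Conclusion

We have determined when smoothness, envelopment and asymptotic normality are compatible under A1–A3. If efficient units are scarce, in the sense that $\alpha>2$, the moment restrictions of MY deliver all three. If $\alpha\le2$, an envelope with bounded curvature can be asymptotically normal for all frontiers only when $r_n=n^{-1/2}$, and in that case a randomized one exists. It would be useful to find a practical estimator for this critical case, and to treat unknown $\alpha$ and multiple outputs.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Cubes have sides parallel to the axes. We fix a closed cube $G'$ with $G\subset\operatorname{int}G'$ and $G'\subset\operatorname{int}G^+$. We also fix a symmetric $C^\infty$ density $J$ supported in the unit ball, and put $J_h=h^{-D}J(\cdot/h)$. Two facts are used repeatedly.

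**(F1)** Consider the $2^D$ cubes of side $(s/(DM))^{1/2}$ with a vertex at $x_0$. If $f-M|x|^2/2$ is concave on their union and $f(x_0)\le-s$, then $f\le-s/2$ on one of them. Indeed, $f(x)\le f(x_0)+v'(x-x_0)+M|x-x_0|^2/2$ for some vector $v$. The last term is at most $s/2$, and the linear term is nonpositive on one of the cubes.

**(F2)** By A1–A3, for each $T$ there is $c$ such that $\mathrm P(X_t\in Q,\ \rho(X_t)-Y_t<s)\ge c|Q|s^\alpha$ for all cubes $Q\subset G^+$ and $0<s\le T$. The probability that this event occurs for no $t$ is therefore at most $\exp(-cn|Q|s^\alpha)$.

**Proof of Lemma 1.** Choose $s_0$ so that the cubes of side $(s_0/D)^{1/2}$ at $x_0$ lie in $G$. On the event in question, (F1) gives a cube on which $\hat\rho_n\le\rho-s/2$. By envelopment, this cube contains no $X_t$ with $\rho(X_t)-Y_t<s/2$. Apply (F2) to each of the $2^D$ cubes. □

**Proof of Lemma 2.** Fix $g_X$. We define a submodel $\mathcal M\subset\mathcal P_\alpha$ in which $\rho$ ranges over all functions satisfying A2, with the $C^2$ norm.

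- If $\alpha<2$, $R_t$ is independent of $X_t$ with density $\alpha(1-r)^{\alpha-1}$.
- If $\alpha=2$, $R_t$ has conditional density $(1-r)\omega(x,r)$. Here $\omega$ is continuous, bounded and bounded away from zero, and carries the supremum norm. For every $x$, the moments of orders $0,1,2$ equal those of the density $2(1-r)$, denoted $m_0,m_1,m_2$.

In both cases $\mathcal M$ is an open subset of a complete metric space. By Scheffé's lemma, convergence in $\mathcal M$ implies convergence in total variation of the law of $(Y_t,X_t)$.

*Claim.* For each $\mathrm P\in\mathcal M$ and each neighborhood of $\mathrm P$ there is $C$ with the following property. For all small $\delta>0$, the neighborhood contains a DGP $\mathrm P_1$ with frontier value $\rho_1(x_0)=(1-\delta)\rho(x_0)$ and Kullback–Leibler divergence $KL(\mathrm P_1\|\mathrm P)\le C\delta^\kappa$ per observation.

Take a smooth, compactly supported $\varphi_0$ with $0\le\varphi_0\le1=\varphi_0(0)$. For fixed $\eta\in(0,1)$ put
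$$\varphi(x)=\varphi_0\big((x-x_0)\sqrt{\eta/\delta}\big),\qquad d=\delta\varphi(x),\qquad\rho_1=(1-d)\rho.$$
As $\delta\to0$, the $C^2$ distance between $\rho_1$ and $\rho$ is at most $C\eta+o(1)$, with $C$ independent of $\eta$. The support of $\varphi$ has volume $O(\delta^{D/2})$. It therefore suffices to bound the conditional divergence given $X_t=x$ by $O(\delta^\alpha)$, uniformly on that support.

Let $\alpha<2$, $S=1-R_t$ and $d_1=d/(1-d)$. Direct calculation gives the conditional divergence
$$\alpha\ln(1+d_1)-(\alpha-1)\mathrm E\ln(1+d_1/S).$$
For $\alpha=1$ this is at most $d_1$. For $\alpha<1$ it is at most $\alpha d_1+d_1^\alpha\int_0^\infty\ln(1+1/z)z^{\alpha-1}dz$. For $1<\alpha<2$ we have $(\alpha-1)\mathrm E(d_1/S)=\alpha d_1$, so it is at most $2d_1^\alpha\int_0^\infty\{1/z-\ln(1+1/z)\}z^{\alpha-1}dz$. Each integral is finite in its range of $\alpha$.

Let $\alpha=2$, and put $l(z)=\min\{1-z,\ (1+\eta\varphi)(1-d-z)_+\}$. This equals $1-z$ when $1-z\ge2\delta/\eta$. Under $\mathrm P_1$, give $Y_t/\rho(X_t)$ the conditional density $l(z)\omega(x,z)(1+p_x(z))$. Here $p_x$ is the quadratic polynomial that makes the moments of orders $j=0,1,2$ equal to $(1-d)^jm_j$.

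The linear system for $p_x$ has the uniformly positive definite matrix $(\int z^{i+j}l\omega\,dz)_{i,j}$ and a right-hand side of order $\delta$. Thus $p_x=O(\delta)$, it is continuous in $x$, and it vanishes where $\varphi=0$. The efficiency under $\mathrm P_1$ has density $(1-r)\omega_1(x,r)$ and the required moments, where
$$\omega_1(x,r)=(1-d)^2\,\frac{l(z)}{1-d-z}\,\omega(x,z)(1+p_x(z)),\qquad z=(1-d)r.$$
The fraction lies in $[1,1+\eta\varphi]$ and extends continuously to all $(x,r)$. Hence $\sup|\omega_1-\omega|\le\eta\sup\omega+o(1)$.

The conditional likelihood ratio is bounded. It equals $1+O(\delta)$ outside the set $\{1-z<2\delta/\eta\}$, which has probability $O(\delta^2)$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is therefore $O(\delta^2)$. Taking $\eta$ small proves the claim in both cases.

Now let $\mathcal F_m$ be the set of $\mathrm P\in\mathcal M$ such that $\mathrm P(\hat\rho_n(x_0)-\rho(x_0)>mr_n)\le1/2$ for all $n\ge m$. Each of these probabilities is lower semicontinuous on $\mathcal M$, so $\mathcal F_m$ is closed. By hypothesis the sets $\mathcal F_m$, $m=1,2,\dots$, cover $\mathcal M$. By Baire's theorem one of them has an interior point $\mathrm P$.

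Apply the claim at $\mathrm P$ with $\delta=(u+m)r_n/\rho(x_0)$, and let $A=\{\hat\rho_n(x_0)\le\rho(x_0)-ur_n\}$. For large $n$ we have $\mathrm P_1\in\mathcal F_m$, so $\mathrm P_1(A)\ge1/2$. The data processing inequality gives
$$\tfrac12\ln\frac1{\mathrm P(A)}-\ln2\le n\,KL(\mathrm P_1\|\mathrm P)\le C(u+m)^\kappa,$$
where $C$ does not depend on $u$. □

**Proof of Theorem 1.** Apply Lemma 1 with $s=ua_n$ and with $MM_n$ in place of $M$. This is allowed for large $n$. Since $na_n^\kappa=M_n^{D/2}$,
$$\mathrm P(b+Z_q\le-u)\le\liminf_{n\to\infty}\mathrm P(\Lambda_n>MM_n)+2^D\exp(-cu^\kappa M^{-D/2}).$$
For (a), take $u=1$ and $M$ small. For (b), take $u$ large and use $\ln\mathrm P(b+Z_q\le-u)\sim-u^q/2$. □

**Proof of Theorem 2.** We use Lemmas 4 and 5, which appear at the end of this Appendix.

*Step 1: standardizing the data.* Put $\delta_n=n^{-1/(4\alpha+4D)}$ and $\lambda_n=1/\ln n$. Let $\rho^\circ(x)$ be the largest $Y_t$ with $|X_t-x|\le\delta_n^3$, or zero if there is none. By (F2) and a union bound over a lattice, $\rho^\circ-\rho=O_p(\delta_n^3)$ uniformly on compact subsets of $\operatorname{int}G^+$.

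Let $\bar\rho=\rho^\circ*J_{\delta_n}$. The derivatives of order $j$ of $\bar\rho-\rho*J_{\delta_n}$ are $O_p(\delta_n^{3-j})$. Hence, uniformly on such sets, $\bar\rho-\rho$ and its gradient are $O_p(\delta_n)$, and its Hessian is $o_p(1)$.

Next define
$$\hat\gamma(x)=\frac1{n\lambda_n^\alpha}\sum_{t=1}^nJ_{\lambda_n}(X_t-x)\,1\{\bar\rho(X_t)-Y_t<\lambda_n\}.$$
With probability approaching one, $\hat\gamma$ lies between the two sums with indicators $1\{\rho(X_t)-Y_t<\lambda_n\pm\lambda_n^2\}$. By A3 their means converge to $w^{-\alpha}$ uniformly on $G'$. They are averages of independent terms whose bounds and Lipschitz constants are powers of $\ln n$. Hoeffding's inequality on a grid therefore gives $\sup_{G'}|\hat\gamma-w^{-\alpha}|=o_p(1)$.

Set $\hat w=\hat\gamma^{-1/\alpha}$, or $\hat w=1$ if $\hat\gamma$ vanishes somewhere on $G'$. The first two derivatives of $\hat w$ and $1/\hat w$ are $O_p(\lambda_n^{-C})$ on $G'$.

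Take a $C^\infty$ function $0\le\chi\le1$ that equals one near $G$ and vanishes outside $G'$. Put
$$\rho^*=\chi\,\frac{\rho-\bar\rho}{\hat w},\qquad Y_t^*=\chi(X_t)\,\frac{Y_t-\bar\rho(X_t)}{\hat w(X_t)},$$
both being zero outside $G'$. Then $\sup|\rho^*|=O_p(\delta_n)$ and $\eta_n:=\sup\|\nabla^2\rho^*\|=o_p(1)$.

Define $y_n$ on $\mathbb R^D$ to be $0$ outside $G'$, $\max(Y_t^*,-\delta_n^{1/2})$ at each $X_t\in G'$, and $-\delta_n^{1/2}$ elsewhere. For fixed $\epsilon>0$, the event
$$\Omega_n=\{\sup|\rho^*|\le\delta_n^{1/2}/2,\ \ \eta_n\le\epsilon/48,\ \ \hat w\ge w/2\text{ on }G'\}$$
has probability approaching one. On it, $y_n\le\rho^*$ and $|y_n|\le\delta_n^{1/2}$.

*Step 2: a smooth pilot envelope.* For $f:\mathbb R^D\to[-\infty,\infty)$, let $Hf$ be the infimum of all paraboloids $a+v'x+\epsilon|x|^2$ that lie above $f$. When finite, it is the least majorant $F$ of $f$ for which $F-\epsilon|x|^2$ is concave. For finite $f$ let
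$$Uf(x)=\sup_h\{2f(x+h)-f(x+2h)-\epsilon|h|^2\}.$$
We have $Hf\ge f$ and $Uf\ge f$. Both operators commute with translations, with the addition of affine functions, and with $f\mapsto f(r^{1/2}\,\cdot)/r$.

Put $B_n=Hy_n$, $\Gamma_n=HUB_n$ and $\tilde\Gamma_n=\Gamma_n*J_{r_n}+2\epsilon r_n^2$. By Lemma 4(a), applied with each point in turn as origin,
$$y_n\le\Gamma_n\le\tilde\Gamma_n\le\Gamma_n+4\epsilon r_n^2,\qquad\sup\|\nabla^2\tilde\Gamma_n\|\le4\epsilon,\qquad\sup|\tilde\Gamma_n|=O_p(\delta_n^{1/2}).\tag{3}$$
Taylor's formula then gives $\sup|\nabla\tilde\Gamma_n|=O_p(\delta_n^{1/4})$.

*Step 3: the local limit of the pilot.* Fix $x\in G$. For a function $f$ write
$$f^\sharp(z)=r_n^{-1}\{f(x+r_n^{1/2}z)-\rho^*(x)-r_n^{1/2}z'\nabla\rho^*(x)\}.$$
Let $\zeta_n=(\rho^*)^\sharp$, so that $|\zeta_n(z)|\le\eta_n|z|^2$. Consider the points
$$z_t=(X_t-x)/r_n^{1/2},\qquad v_t=(\rho^*(X_t)-Y_t^*)/r_n.$$
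If $\hat w$ is replaced by $w$, A3 and $nr_n^\kappa=1$ give $n\mathrm P(z_t\in Q,\ v_t<s)\to|Q|s^\alpha$ for every bounded rectangle $Q$. Since $\hat w$ is uniformly consistent, the point process $\{(z_t,v_t)\}$ converges in distribution to a Poisson process $\Pi$ on $\mathbb R^D\times[0,\infty)$ with intensity $\alpha v^{\alpha-1}dz\,dv$.

Let $y(z)=-v$ for $(z,v)\in\Pi$, and $y=-\infty$ elsewhere. Then $Hy\le0$, and $Hy$ is finite because $y$ is finite on a dense set. Put $\Gamma^{(\epsilon)}=HUHy$.

On $\Omega_n$ the function $f=B_n^\sharp-\zeta_n$ is nonpositive, and $f-2\epsilon|z|^2$ is concave. Let $N_n=\sup_z\{-f(z)-\epsilon|z|^2/48\}$, so that
$$|B_n^\sharp(z)|\le N_n+\epsilon|z|^2/24.$$
Suppose that $N_n>s\ge1$. Then there are $z$ and an integer $j\ge0$ with $f(z)\le-2^js$ and $\epsilon|z|^2/48\le2^{j+1}s$. By (F1), $f\le-2^{j-1}s$ on a cell of the lattice with mesh $\frac12(2^js/(4D\epsilon))^{1/2}$. For each $j$, the number of possible cells is bounded by a constant depending only on $D$.

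Because $B_n\ge y_n$, such a cell corresponds to a cube inside $G'$ and contains no $z_t$ with $v_t<2^{j-1}s$. In particular $2^jsr_n$ is bounded, so (F2) applies. Summing over $j$ gives
$$\mathrm P(\Omega_n,\ N_n>s)\le C\exp(-cs^\kappa).\tag{4}$$
The same argument gives (4) for $\Pi$, with $f=Hy$.

Every subsequence thus has a further subsequence along which the point process, $N_n1_{\Omega_n}$, $\eta_n$ and $1_{\Omega_n}$ converge jointly. By Skorokhod's representation we may take this convergence to be almost sure. Since $\delta_n^{1/2}/r_n\to\infty$, $y_n^\sharp$ then hypo-converges to $y$, in the sense defined before Lemma 4. Lemma 4(b) and (3) give
$$\tilde\Gamma_n^\sharp\xrightarrow{d}\Gamma^{(\epsilon)}\quad\text{locally uniformly, jointly with the point process.}\tag{5}$$

The map $(z,v)\mapsto(\epsilon^{-\alpha/(2\kappa)}z,\ \epsilon^{D/(2\kappa)}v)$ preserves the law of $\Pi$, and it transforms the construction with parameter $1$ into that with parameter $\epsilon$. Hence $\Gamma^{(\epsilon)}$ has the law of $\epsilon^{D/(2\kappa)}\Gamma^{(1)}(\epsilon^{\alpha/(2\kappa)}\,\cdot)$. As $\epsilon\to0$ it tends to zero locally uniformly in probability. By Lemma 4(a) and (4) for $\Pi$ with $\epsilon=1$,
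$$\mathrm P(|\Gamma^{(\epsilon)}(0)|>s)\le C\exp(-cs^\kappa\epsilon^{-D/2}),\tag{6}$$
where the constants do not depend on $\epsilon$.

*Step 4: a family of envelopes.* Take $\theta$ from Lemma 5. Let $0\le\psi\le1$ be a $C^\infty$ function supported in $(0,1)^D$ and equal to one on a set of volume at least $1-\theta$. For an integer $k\ge1$ put
$$\ell_n=\big(\theta k^{q-\alpha}/(na_n^\alpha)\big)^{1/D}.$$
Tile $\mathbb R^D$ by a lattice of cubes $x_j+\ell_n[0,1)^D$, with an independent uniform offset. Call a tile *vacant* if $\tilde\Gamma_n(X_t)-Y_t^*>ka_n$ for all $X_t$ in it. For $\mu\ge0$ define
$$F_n=\tilde\Gamma_n+\mu a_n-ka_n\sum_{j\text{ vacant}}\psi\Big(\frac{\cdot-x_j}{\ell_n}\Big),\qquad\hat\rho_n=\bar\rho+\hat wF_n.$$
We also allow $k=0$, in which case the sum is omitted. By construction $F_n(X_t)\ge Y_t^*$ for $X_t\in G$, which gives (a).

The Hessian of $F_n-\tilde\Gamma_n$ is bounded by a multiple of $ka_n/\ell_n^2=\theta^{-2/D}k^{2(\kappa-q)/D}M_n$. Since $a_n/M_n=O(r_n)$, the function itself is $O(M_nr_n)$ and its gradient is $O(M_nr_n^{1/2})$. With Steps 1 and 2, this yields
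$$\Lambda_n\le\bar w\big(4\epsilon+Ck^{2(\kappa-q)/D}M_n\big)+o_p(M_n).\tag{7}$$
Here $C$ depends only on $D$ and $q$, and the term in $k$ is absent if $k=0$.

On $G$ we have $(\hat\rho_n-\rho)/\hat w=F_n-\rho^*$. We next show that
$$a_n^{-1}\big(F_n(x)-\rho^*(x)\big)\xrightarrow{d}\mu+\xi_{k,\epsilon},\tag{8}$$
for variables $\xi_{k,\epsilon}$ that satisfy the hypotheses of Lemma 5. Let $W$ be the relative position of $x$ in its tile. It is uniform on $[0,1)^D$ and independent of the data. Put $\xi_k=-kI_k\psi(W)$, where $I_k$ is a Bernoulli variable with mean $\exp(-\theta k^q)$, independent of $W$.

Suppose first that $a_n/r_n\to\infty$. The tile containing $x$ has diameter $o(r_n^{1/2})$, so by (5), $\tilde\Gamma_n-\rho^*=o_p(a_n)$ on it. Given $W$, the probability that it contains no $X_t$ with $\rho(X_t)-Y_t<sa_nw(x)$ tends to $\exp(-\theta k^{q-\alpha}s^\alpha)$. Letting $s$ approach $k$ from both sides proves (8) with $\xi_{k,\epsilon}=\xi_k$.

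Suppose next that $a_n=\tau r_n$. In the coordinate $z$ the tile is $Q=L([0,1)^D-W)$, where $L^D(k\tau)^\alpha=\theta k^q$. Let $I_{k,\epsilon}$ indicate that $\Gamma^{(\epsilon)}(z)+v>k\tau$ for all $(z,v)\in\Pi$ with $z\in Q$. If ties have probability zero, (5) gives (8) with
$$\xi_{k,\epsilon}=\Gamma^{(\epsilon)}(0)/\tau-kI_{k,\epsilon}\psi(W).$$
The countably many variables $\Gamma^{(1)}(z)+v$, $(z,v)\in\Pi$, have countably many atoms in total. By the scaling in Step 3, ties therefore have probability zero for all $k$, provided $\epsilon$ avoids a countable set.

As $\epsilon\to0$, $I_{k,\epsilon}$ converges in probability to the indicator that $\Pi$ has no point in $Q\times[0,k\tau]$. Given $W$, that event has probability $\exp(-\theta k^q)$. Hence $\xi_{k,\epsilon}\xrightarrow{d}\xi_k$. Since $q\le\kappa$, (6) gives $\mathrm P(|\xi_{k,\epsilon}|>k+s)\le C\exp(-s^q)$ for $s\ge1$ and all small $\epsilon$.

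*Step 5: mixing.* Restrict $\epsilon$ further to $\epsilon\le\inf_nM_n$. Draw $(k,\epsilon,\mu)$ as in Lemma 5, independently of everything else. The laws of the $\xi_{k,\epsilon}$ depend on neither $x$ nor the DGP, so this defines a single estimator. Conditioning on the draw and using dominated convergence, (b) follows from (8) and (c) follows from (7). □

**Proof of Lemma 3.** Let $\{\psi_j\}$ be a $C^\infty$ partition of unity formed by the integer translates of one nonnegative, compactly supported function, rescaled to mesh $r_n^{1/2}$. Call $X_t\in G$ *uncovered* if $Y_t>\tilde\rho_n(X_t)$. Let $\Delta_n$ be $d_n$ times the sum of those $\psi_j$ whose support contains an uncovered point. Then $\Delta_n\ge0$, $\Delta_n=d_n$ at uncovered points, and $\|\nabla^2\Delta_n\|\le Cd_n/r_n$.

On the event $\sup_G|\tilde\rho_n-\rho|\le d_n$, the function $\tilde\rho_n+\Delta_n$ envelops the data. On that event, $\Delta_n(x)\ne0$ requires an observation with $|X_t-x|\le Cr_n^{1/2}$ and $\rho(X_t)-Y_t<d_n$. By A3 this has probability at most $Cnr_n^{D/2}d_n^\alpha=C(d_n/r_n)^\alpha\to0$. □

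**Proof of Theorem 3.** *Necessity.* Let $\alpha\le2$, let $\hat\rho_n$ be a $q$-envelope satisfying (S1), and fix $x_0\in\operatorname{int}G$. Lemma 1 with $s=ur_n$ shows that the negative part of $\hat\rho_n(x_0)-\rho(x_0)$ is $O_p(r_n)$. Since $\mathrm P(b+Z_q<-1)>0$, it follows that $a_n=O(r_n)$. The whole error is therefore $O_p(r_n)$ under every DGP.

Take $\mathrm P$ from Lemma 2. That lemma with $u=1$ excludes $a_n/r_n\to0$ along any subsequence. Hence $c\le a_n/r_n\le C_1$, and $M_n$ is bounded away from zero and infinity. Moreover,
$$\exp(-Cu^\kappa)\le\mathrm P(b+Z_q\le-u/C_1)\quad\text{for all }u\ge1,$$
which forces $q\le\kappa$. Under (S2), Theorem 1(b) excludes $q<\kappa$. Theorem 1(a) excludes (S3).

*Sufficiency.* If $q\le\kappa$, Theorem 2 with $a_n=r_n$ gives (S1). It gives (S2) if $q=\kappa$. It remains to obtain (S3) for $\alpha>2$. In that case we can choose $\nu$ with
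$$1/\kappa<\nu<\min\{1/\alpha,\ 2/(4+D)\}.$$
Let $\hat m$ be the Nadaraya–Watson estimator of $m=\mu_R\rho$ with kernel $J$ and bandwidth $h=n^{-1/(4+D)}$. Since $g_X$ is Lipschitz and $J$ is symmetric, $\mathrm E[J_h(X_t-x)(Y_t-m(x))]=O(h^2)$. Bernstein's inequality on a grid then gives
$$\sup_{G'}|\hat m-m|=O_p\big(h^2+(\ln n/(nh^D))^{1/2}\big)=o_p(n^{-\nu}).$$
Following the idea of MY, set $\check\rho=\hat m\cdot\max_{X_t\in G'}Y_t/\hat m(X_t)$. By A3, $1-\max_{X_t\in G'}R_t=O_p(n^{-1/\alpha})$, so $\sup_{G'}|\check\rho-\rho|=o_p(n^{-\nu})$. On $G$, the function $\check\rho*J_{n^{-\nu/2}}$ then has uniform error $O_p(n^{-\nu})$ and a uniformly consistent Hessian.

Add to it the constant $n^{-\nu}(\ln n)Z_q$, with $Z_q$ independent of the data, and apply Lemma 3 with $d_n=n^{-\nu}(\ln n)^2$. The result is an envelope that satisfies (S3), and satisfies (2) with $a_n=n^{-\nu}\ln n$ and $b=0$. □

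**Proof of Corollary 1.** Write $\hat\sigma^2(x;h_n)=(1,0)S_n(x)^{-1}T_n(x)$. The entries of $S_n$ and $T_n$ have the form $(nh_n)^{-1}\sum_tK_j((X_t-x)/h_n)e_t$. Here $K$ is the kernel, $K_j(u)=u^jK(u)$, and $e_t$ is either one or a squared first-stage residual.

We use the standard uniform consistency of local linear smoothing under $nh_n^3/\ln n\to\infty$; see Lemmas 1 and 2 and Theorem 1(a) of MY. Uniformly near $G$, the matrix $S_n^{-1}$ and the residuals are $O_p(1)$, each window contains $O_p(nh_n)$ observations, and $\hat\sigma^2-\sigma^2=o_p(1)$. Each differentiation thus costs at most a factor $O_p(1/h_n)$.

The constant $\hat\rho_{MY}(x_0)/\hat\sigma(x_0;h_n)$ is $O_p(1)$, so $\Lambda_n=O_p(h_n^{-2})$. Apply Lemma 1 with $s=u(nh_n)^{-1/2}$ and $M=h_n^{-2}(nh_n)^{1/4}$. Then $\mathrm P(\Lambda_n\le M)\to1$ and $ns^{3/2}M^{-1/2}=u^{3/2}(nh_n)^{1/8}\to\infty$. Hence $\limsup\mathrm P(\mathcal E_n)$ is at most the probability that the normal limit exceeds $-u$. Let $u\downarrow0$. □

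We say that $f_n$ *hypo-converges* to $f$ if, for each $x$, $\limsup f_n(x_n)\le f(x)$ for all sequences $x_n\to x$, and $f_n(x_n)\to f(x)$ for at least one such sequence.

**Lemma 4.** *(a) Suppose that $B-\epsilon|x|^2$ is concave and $|B|\le N+\epsilon|x|^2/24$. Then $B\le HUB\le3N+\epsilon|x|^2/4$, and $HUB$ has a $4\epsilon$-Lipschitz gradient.*

*(b) If $f_n$ hypo-converges to $f$ and $|Hf_n|\le N+\epsilon|x|^2/24$ for all $n$, then $HUHf_n\to HUHf$ locally uniformly.*

**Proof.** (a) The bounds follow from
$$2B(x+h)-B(x+2h)-\epsilon|h|^2\le3N+\epsilon|x|^2/4-\epsilon|h|^2/2.\tag{9}$$
Writing $UB(x)=\sup_z\{2B(z)-B(2z-x)-\epsilon|z-x|^2\}$ shows that $UB+2\epsilon|x|^2$ is a supremum of convex functions. With $\Gamma=HUB\ge UB$, it follows that for every $h$,
$$UB(x)\le\tfrac12\{\Gamma(x+h)+\Gamma(x-h)\}+2\epsilon|h|^2.$$
The right side minus $\epsilon|x|^2$ is concave in $x$, so the right side also majorizes $\Gamma$. Thus $\Gamma+2\epsilon|x|^2$ is convex, while $\Gamma-\epsilon|x|^2$ is concave. These two properties give the Lipschitz gradient.

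(b) We first show that $Hf_n\to Hf$ locally uniformly whenever $f_n$ hypo-converges to $f$, $f_n\le C+\epsilon|x|^2/2$, and the $Hf_n$ are locally bounded uniformly in $n$. By concavity, every subsequence of $Hf_n$ has a locally uniform limit point $F$. This function majorizes $f$ and $F-\epsilon|x|^2$ is concave, so $F\ge Hf$.

Conversely, let $p=a+v'x+\epsilon|x|^2\ge f$ and $\eta>0$. Points $x_n$ with $f_n(x_n)>p(x_n)+\eta$ stay bounded, by the growth condition. If they existed for infinitely many $n$, a limit point would contradict $p\ge f$. Hence $Hf_n\le p+\eta$ eventually, and $F\le Hf$.

Under the hypotheses of (b) we obtain $Hf_n\to Hf$. By (9), for bounded $x$ the supremum defining $UHf_n(x)$ can be restricted to a fixed bounded set of $h$. So $UHf_n$ converges locally uniformly to the continuous function $UHf$. By (a), the first argument applies again to this sequence. □

**Lemma 5.** *For each $q\ge1$ there is $\theta\in(0,1/4)$ with the following property. For $k\ge0$ let $\xi_k=-kI_k\Psi$, where $\Psi\in[0,1]$, $\mathrm P(\Psi=1)\ge1-\theta$, and $I_k$ is an independent Bernoulli variable with mean $\exp(-\theta k^q)$. Let $\epsilon$ range over a set of positive numbers accumulating at zero. Suppose that $\xi_{k,\epsilon}\xrightarrow{d}\xi_k$ as $\epsilon\to0$, and that $\mathrm P(|\xi_{k,\epsilon}|>k+s)\le C\exp(-s^q)$ for $s\ge1$. Then the law of $Z_q$ is a mixture of the laws of $\mu+\xi_{k,\epsilon}$, over $\mu\ge0$ and countably many pairs $(k,\epsilon)$.*

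**Proof.** Write $\phi=\phi_q$ and $\|f\|_\phi=\sup|f|/\phi$. Call a function *admissible* if it is a countable sum of terms $y\mapsto\mathrm E\pi(y-\xi_{k,\epsilon})$, where each $\pi$ is nonnegative and supported in $[0,\infty)$. We first show that every continuous $u$ with $0\le u\le5\phi/4$ is within $1/8$, in this norm, of a continuous admissible function.

By a continuous partition of unity, write $u=\sum_{i\in\mathbb Z}u_i$ with $u_i\ge0$ supported in $[i,i+2]$. For $i\ge0$ put $k(i)=0$ and $\pi_i=u_i$. For $i=-k<0$ put $k(i)=k$ and $\pi_i(\mu)=\exp(\theta k^q)u_i(\mu-k)$, which is supported in $[0,2]$. Let $g_i(y)=\mathrm E\pi_i(y-\xi_{k(i)})$. Then $g_i=u_i$ for $i\ge0$, while
$$g_{-k}(y)=(e^{\theta k^q}-1)\,u_{-k}(y-k)+\mathrm E\,u_{-k}\big(y-k(1-\Psi)\big).$$
Both $g_{-k}$ and $u_{-k}$ vanish for $y>2$. For $y\le2$,
$$|g_{-k}(y)-u_{-k}(y)|\le\tfrac54(e^{\theta k^q}-1)\,\phi((k-2)_+)\,1\{y\ge0\}+\theta\sup_{z\le y}u_{-k}(z).$$

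The sum over $k$ of the first terms tends to zero with $\theta$, by dominated convergence, and $\phi(y)\ge\phi(2)$ on $[0,2]$. The sum of the second terms is at most $C_q\theta\phi(y)$. For $y\le0$ this follows from $\phi(y-s)\le\phi(y)\exp(-s^q/2)$, $s\ge0$. For $0\le y\le2$ it follows from $\sum_k\phi((k-2)_+)<\infty$. We can therefore choose $\theta$, depending only on $q$, so that $\|\sum_ig_i-u\|_\phi\le1/16$.

Now let $g_{i,\epsilon}(y)=\mathrm E\pi_i(y-\xi_{k(i),\epsilon})$. Since $\pi_i$ is continuous with compact support, $g_{i,\epsilon}\to g_i$ uniformly as $\epsilon\to0$. The tail assumption gives $g_{i,\epsilon}(y)/\phi(y)\to0$ as $|y|\to\infty$, uniformly in $\epsilon$. Hence $\|g_{i,\epsilon}-g_i\|_\phi\to0$.

Choose $\epsilon_i$ with $\sum_i\|g_{i,\epsilon_i}-g_i\|_\phi\le1/16$. The series $g=\sum_ig_{i,\epsilon_i}$ converges uniformly, because $\sum_i\sup\pi_i<\infty$. Thus $g$ is continuous and admissible, and $\|g-u\|_\phi\le1/8$.

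Finally we iterate, starting from $f_0=\phi$. Given a continuous $f_j$ with $\|f_j-\phi\|_\phi\le1/2$, let $g^{(j)}$ be the approximation to $u=f_j-\phi/4$, and put $f_{j+1}=4(f_j-g^{(j)})$. Then $f_{j+1}-\phi=4(u-g^{(j)})$ again has norm at most $1/2$. It follows that
$$\phi=\sum_{j\ge0}4^{-j}g^{(j)},$$
so $\phi$ is admissible. Integrating shows that the weights in this representation have total mass one. They define the required mixing distribution. □
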